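# Common Learning with Endogenous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

When agents' actions shape the signals they receive, does learning a parameter make it approximate common knowledge? We determine all finite two-agent monitoring structures for which the answer is yes under every strategy profile. There are exactly two kinds, and under any other structure common learning can fail permanently. It can also fail in the unique equilibrium outcome of a standard reputation game, where a comparison of two information rates gives the boundary.

## 1 Introduction

Two firms profit from a joint project if it is sound and both invest at the same date. A firm that invests alone, or in an unsound project, takes a loss. If the loss is large, confidence in the project is not a sufficient reason to invest. Each firm must also be confident that the other is confident, and so on without end. Cripps, Ely, Mailath and Samuelson (2006, 2008) call a parameter *commonly learned* if accumulating evidence eventually delivers this whole hierarchy, at every level of confidence short of certainty. They prove that individual learning implies common learning when signals come from finite sets and are independent and identically distributed over time.

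The problems that led them to the question do not have such signals. Firms choose their experiments and watch their rivals. Buyers form opinions about a seller, who sees something of how they react. Information then depends on strategies, which can be arbitrary functions of private histories and can rarely be computed. Their 2006 paper leaves open whether common learning occurs in these settings. One would like a condition on the monitoring technology that guarantees it whatever the strategies.

This paper finds the exact condition. Call a monitoring structure *safe* if, under it, individual learning always implies common learning. A finite two-agent structure is safe if and only if it is of one of two kinds (Proposition 1).

- It is *separable*: given the public signal, the probability of the agents' observations factors into one term for each agent.
- It is *passive*: neither agent's action affects the distribution of the other's signal, and the agents share the same information at every action profile.

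Under either condition, the probability that common belief fails is at most a constant times the probability that some agent is in doubt, uniformly over strategies and dates. If instead one agent can influence the other's signal and the structure is not separable, common $q$-belief can have vanishing probability for every $q>1/2$. No stronger failure is possible, since individual learning gives common $q$-belief for every $q<1/2$ by the critical path result of Kajii and Morris (1997).

The results bear on three of the original applications.

**Strategic Experimentation.** If firms observe each other's choices and their private outcomes are conditionally independent, monitoring is separable. If choices are unobserved, each outcome's distribution depends only on the firm's own choice, and outcomes have full joint support, monitoring is passive however strong the correlation. In both cases a state that is learned is commonly learned, in every equilibrium. Observed choices combined with correlated full-support outcomes are unsafe.

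**Repeated Games with Unknown Payoffs.** With any number of players, full-support public monitoring is safe exactly when it has a product form. Full-support private monitoring is safe exactly when no player's action affects the distribution of another player's signal.

**Reputation with Private Monitoring.** The strategies in our general counterexamples are constructed for the purpose, so it matters that failure also arises from incentives. In a product-choice game with a unique equilibrium outcome, the customer learns that the firm is normal. This is commonly learned if the firm observes her purchases poorly, or perfectly. It is not commonly learned if the firm observes them well but imperfectly. Proposition 5 gives the threshold.

The closest positive results are those of Cripps et al. (2008) and Frick, Iijima and Ishii (2023). The latter use relative entropy to show that common and individual learning have the same exponential rate. Both concern the passive case in which each agent has one action. Basu, Chatterjee, Hoshino and Tamuz (2018) prove common learning under all strategies in a game with observed actions and independent signals, an instance of the separable case. Sugaya and Yamamoto (2020) construct particular equilibria with common learning. On the negative side, Steiner and Stewart (2011) show that randomly delayed messages can destroy common learning, and Cripps et al. (2013) show that hidden Markov dependence can. These examples, like ours, use the contagion logic of Rubinstein (1989) and Carlsson and van Damme (1993).

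Two ingredients come from information theory and cryptography. The inequality behind the passive case is due to Ahlswede and Gács (1976), and its extension to adaptive choices is due to Beigi and Gohari (2015). Separability is the condition that excludes a two-party device from being complete for secure computation against passive adversaries (Kilian (2000); Maji, Prabhakaran and Rosulek (2012)).

Section 2 states the characterization. Section 3 proves sufficiency, Section 4 proves necessity, and Section 5 treats the reputation game.

## 2 A General Framework

### 2.1 A Model of Learning with Actions

There are two agents, $i=1,2$, and $j$ denotes the agent other than $i$. Nature draws $\theta$ from a finite set $\Theta$ according to a full-support prior. Each agent receives an initial private signal from a finite set, and these signals are independent given $\theta$. An agent whose initial signal reveals $\theta$ is *informed*.

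In each period $t=0,1,\dots$, agent $i$ chooses $a_i\in A_i$ and then observes $y_i\in Y_i$. These sets are finite. A *monitoring structure* is a family of distributions $\pi(y_1,y_2\mid a_1,a_2)$. Under $\theta$, signals are drawn afresh in each period from a structure $\pi^\theta$. We call $z_i=(a_i,y_i)$ agent $i$'s *observation* and write $\pi(z_1,z_2)$ for $\pi(y_1,y_2\mid a_1,a_2)$.

The history $h_{it}$ consists of $i$'s initial signal and her observations before period $t$. A strategy maps histories to mixed actions. An *environment* specifies $\Theta$, the prior, the initial signals, the structures $\pi^\theta$ and a strategy profile. It induces a measure $P$, with conditional measures $P^\theta$. At a given date, an *$i$-event* is an event determined by $h_{it}$. We ignore null histories.

Agent $i$ *learns* $\theta$ if $P(\theta\mid h_{it})\to1$, $P^\theta$-almost surely.

### 2.2 Common $q$-Belief

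For an event $F$, let
$$B^q_{it}(F)=\{P(F\mid h_{it})\ge q\},\qquad B_t^q(F)=\bigcap_iB^q_{it}(F),\qquad C^q_t(F)=\bigcap_{k\ge1}[B^q_t]^k(F).$$
An event $F$ is *$q$-evident* if $F\subset B_t^q(F)$. By Monderer and Samet (1989), $C_t^q(F)$ is the largest $q$-evident event contained in $B_t^q(F)$. The agents *commonly learn* $\theta$ if $P^\theta(C_t^q(\theta))\to1$ for every $q<1$.

**Definition 1 (Safety)** *A structure $\pi$ is safe if, in every environment with $\pi^\theta=\pi$ in which both agents learn $\theta$, they commonly learn $\theta$.*

### 2.3 Separable and Passive Monitoring

Let $\Gamma$ be the bipartite graph that joins $z_1$ to $z_2$ when $\pi(z_1,z_2)>0$, with isolated vertices removed. Let $\Gamma_a$ be the subgraph formed by the edges with action profile $a$. The agents' observations always lie in the same component of $\Gamma$. We call this component the *public signal*.

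Agent $i$ *can signal* if, for some $a_j$, the distribution of $y_j$ depends on $a_i$.

**Definition 2 (Separability)** *A structure $\pi$ is separable if there are functions $\phi_1,\phi_2$ such that $\pi(z_1,z_2)=\phi_1(z_1)\phi_2(z_2)$ whenever $z_1$ and $z_2$ lie in the same component of $\Gamma$.*

**Definition 3 (Passivity)** *A structure $\pi$ is passive if neither agent can signal and, for every $a$, any two vertices of $\Gamma_a$ that are connected in $\Gamma$ are connected in $\Gamma_a$.*

The connectivity requirement holds automatically if each agent has one action, or if $\pi$ has full support. It fails when each agent privately chooses one of two independent news sources, and agents who choose the same source see the same report.

Our main result is the following.

**Proposition 1** *A monitoring structure is safe if and only if it is separable or passive.*

Sufficiency follows from Proposition 2, and necessity from Propositions 3 and 4.

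## 3 Conditions for Common Learning

### 3.1 Preliminary Results: Rare Events Seldom Coincide

Common learning fails when doubt spreads from a rare set of one agent's histories to a slightly larger set of the other's, and so on. This requires rare private events that tend to occur together. We show that, given the public signals, there are none. Write $D(\cdot\|\cdot)$ for relative entropy, and use subscripts for marginals.

**Lemma 1 (Ahlswede and Gács (1976))** *Let $\mu$ be a distribution on a product of two finite sets whose support forms a connected bipartite graph. There is $\lambda\in(1/2,1)$ such that, for all $\nu\ll\mu$,*
$$\lambda\,[D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2)]\le D(\nu\|\mu).\tag{1}$$

**Proof.** For $\nu\ne\mu$, consider the ratio of the bracketed sum to $D(\nu\|\mu)$. It is continuous and at most $2$. Equality would make $d\nu/d\mu$ a function of each coordinate alone, and hence constant by connectedness.

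As $\nu\to\mu$, the ratio is asymptotic to
$$\frac{\|E[g\mid y_1]\|_2^2+\|E[g\mid y_2]\|_2^2}{\|g\|_2^2},\qquad g=\frac{d\nu}{d\mu}-1,$$
with norms and expectations taken under $\mu$. For the same reason, this is less than $2$ on the compact unit sphere of mean-zero functions. The supremum of the original ratio is therefore less than $2$. ∎

If $\mu$ is a product measure, (1) holds with $\lambda=1$.

**Lemma 2** *Let $\pi$ be separable or passive. There is $\lambda\in(1/2,1)$ with the following property. Take any environment with $\pi^\theta=\pi$ and any date $t$, and let $\hat P$ be $P^\theta$ conditioned on the public signals before $t$. Then for every 1-event $U$ and 2-event $V$,*
$$\hat P(U\cap V)\le[\hat P(U)\hat P(V)]^\lambda .$$

**Proof.** The $P^\theta$-probability of a pair of histories is the product of the initial-signal probabilities, the action probabilities, and the terms $\pi(z_{1s},z_{2s})$. If $\pi$ is separable, this factors across agents on the pairs with given public signals. The two histories are then independent under $\hat P$, and any $\lambda$ works.

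Let $\pi$ be passive. We adapt the chain-rule argument of Beigi and Gohari (2015). The probability of a public signal $\zeta$ can be computed from either agent's signal distribution, so it depends on neither action. Conditioning on $\zeta_0,\dots,\zeta_{t-1}$ therefore leaves strategies and initial signals unchanged, and replaces $\pi(\cdot\mid a)$ in period $s$ by $\pi(\cdot\mid a,\zeta_s)$. These finitely many distributions have connected supports. Choose one $\lambda$ for which they all satisfy (1).

Reveal the histories in stages: initial signals, period-0 actions, period-0 signals, and so on. At each stage, the $\hat P$-distribution $\mu$ of the new pair, given the joint past, satisfies (1). Its marginal $\mu_i$ depends only on $i$'s own past. For any $\nu\ll\hat P$, the chain rule and convexity give
$$
\begin{aligned}
D(\nu_i\|\hat P_i)&=\sum_{\text{stages}}E_\nu D\big(\nu(i\text{'s new entry}\mid i\text{'s past})\,\|\,\mu_i\big)\\
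&\le\sum_{\text{stages}}E_\nu D\big(\nu(i\text{'s new entry}\mid\text{joint past})\,\|\,\mu_i\big).
\end{aligned}
$$
Add over $i$, apply (1) at each stage, and use the chain rule again. This yields
$$\lambda[D(\nu_1\|\hat P_1)+D(\nu_2\|\hat P_2)]\le D(\nu\|\hat P).$$
If $\hat P(U\cap V)>0$, take $\nu=\hat P(\cdot\mid U\cap V)$. The right side is $-\log\hat P(U\cap V)$. The two entropies on the left are at least $-\log\hat P(U)$ and $-\log\hat P(V)$. ∎

### 3.2 Common Learning

**Proposition 2** *Let $\pi$ be separable or passive, and let $q\in(0,1)$. There is a constant $K$, depending only on $\pi$ and $q$, such that in every environment with $\pi^\theta=\pi$ and at every date,*
$$1-P^\theta(C_t^q(\theta))\le K\,\big[1-P^\theta(B_t^{\sqrt q}(\theta))\big].$$
*In particular, $\pi$ is safe.*

**Proof.** Let $\varepsilon=1-\sqrt q$, and define
$$U_i^0=\{P(\theta\mid h_{it})<\sqrt q\},\qquad U_i^{k+1}=U_i^0\cup\{P^\theta(U_j^k\mid h_{it})>\varepsilon\}.$$
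These $i$-events increase with $k$ and stabilize at some $U_i$. Let $F=\{\theta\}\setminus(U_1\cup U_2)$. On $F$, agent $i$ assigns probability at least $\sqrt q$ to $\theta$ and, conditional on $\theta$, at least $\sqrt q$ to the complement of $U_j$. Thus $F$ is $q$-evident and $F\subset C_t^q(\theta)$.

Fix the public signals, which both agents know, and let $m_k=\max_i\hat P(U_i^k)$. For $W=\{P^\theta(U_j^k\mid h_{it})>\varepsilon\}$, Lemma 2 gives
$$\varepsilon\hat P(W)\le\hat P(W\cap U_j^k)\le[\hat P(W)\,m_k]^\lambda.$$
Hence
$$m_{k+1}\le m_0+\varepsilon^{-1/(1-\lambda)}m_k^{\lambda/(1-\lambda)}.$$
The exponent on $m_k$ exceeds one. So there is $m^*>0$, depending only on $\lambda$ and $\varepsilon$, such that $m_0\le m^*$ implies $m_k\le2m_0$ for all $k$, by induction. Whether or not $m_0\le m^*$, it follows that
$$\hat P(U_1\cup U_2)\le\max\{4,1/m^*\}\,m_0.$$
Finally, $m_0\le1-\hat P(B_t^{\sqrt q}(\theta))$. Average over the public signals. ∎

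## 4 Counterexamples to Common Learning

### 4.1 Preliminary Results: One Step of Contagion

In all our counterexamples agent 1 is informed. Given $t$ and $q$, put $\varepsilon=1-q$ and
$$G_i=B_{it}^q(\theta)\cap B_{it}^q(C_t^q(\theta)).$$
Then $G_i$ is an $i$-event and $C_t^q(\theta)\subset G_1\cap G_2$.

**Lemma 3** *Let agent 1 be informed. For either $i$, every $i$-event $U$, every $j$-event $V$ and every $r>\varepsilon$,*
$$P^\theta(U\cap G_i)\le\frac{P^\theta(V\cap G_j)}{r-\varepsilon}+P^\theta\big(U\cap\{P^\theta(V\mid h_{it})<r\}\big).$$

**Proof.** On $G_i$, agent $i$ assigns probability at least $q$ to $G_1\cap G_2$. Since agent 1 is informed, $G_1\subset\{\theta\}$, and so $P^\theta(G_j\mid h_{it})\ge q$ on $G_i$. Wherever in $G_i$ we also have $P^\theta(V\mid h_{it})\ge r$, it follows that $P^\theta(V\cap G_j\mid h_{it})\ge r-\varepsilon$. Take expectations. ∎

### 4.2 When an Agent Can Signal

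**Proposition 3** *Suppose some agent can signal and $\pi$ is not separable. There is an environment with two equally likely parameter values and $\pi^\theta=\pi^{\theta'}=\pi$ in which both agents learn each value, but*
$$P^\theta(C_t^q(\theta))\to0\qquad\text{for every }q>1/2.$$

Agent 1 will repeatedly draw a number and convey it with a controlled amount of noise. A number near the top of the range is strong evidence for $\theta'$. At any other number, he thinks there is nearly an even chance that agent 2 thinks there is nearly an even chance that it is higher.

**Proof.** Name the agents so that agent 1 can signal, and let him be informed. Agent 2 mixes uniformly in every period. Two of agent 1's actions then induce different distributions of her observation. He can use these as binary digits, repeating each digit $T$ times, to send any message from a given finite set. Her probability of a decoding error tends to zero as $T\to\infty$.

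Let $Q_z$ be the distribution of her observation when his is $z$. It is proportional to $\pi(z,\cdot)$. If any two such distributions were either equal or mutually singular, $\pi$ would be separable. So fix $z,z'$ such that $Q_z$ and $Q_{z'}$ are distinct and have overlapping supports.

*Step 1: A block.* A block depends on integers $M,K,N,T$. Agent 1 draws $\kappa\in\{0,\dots,K\}$, uniformly if the parameter is $\theta$. He then mixes uniformly over his actions for $N$ pairs of periods. A pair is *usable* if he observes $(z,z')$ or $(z',z)$, and its *sign* is $+1$ or $-1$ accordingly.

If fewer than $KM$ pairs are usable, the block is *void* and he sends $\kappa$ as his message. Otherwise he arranges the first $KM$ usable pairs in $K$ groups of $M$, with signs $b_{kl}$. He sends their positions and the numbers
$$e_k\prod_{l=1}^Mb_{kl},\qquad k=1,\dots,K,$$
where $e_k=1$ for $k\le\kappa$ and $e_k=-1$ for $k>\kappa$. All messages have the same length. In either case $\kappa$ can be recovered from his history at the end of the block.

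*Step 2: Beliefs within a block.* Work under $P^\theta$ and consider a nonvoid block. Given their positions, the signs are independent, uniform, and independent of $\kappa$. If agent 2 observes $(w,w')$ in a usable pair, her expectation of its sign, ignoring the announced products, is
$$\beta=\frac{Q_z(w)Q_{z'}(w')-Q_{z'}(w)Q_z(w')}{Q_z(w)Q_{z'}(w')+Q_{z'}(w)Q_z(w')}.$$
Let $\xi_{kl}=b_{kl}\beta_{kl}$. Exchanging the two periods reverses both factors, so the distribution of $\xi_{kl}$ given $b_{kl}$ does not depend on $b_{kl}$. Thus, given agent 1's history, the $\xi_{kl}$ are i.i.d. with a fixed distribution. They exceed $-1$. They equal zero with positive probability (when $w=w'$), but not with probability one.

Suppose for now that agent 2 is told the message. Her likelihood ratio for the false value of $e_k$ against the true value is
$$L_k=\frac{1-\prod_l\xi_{kl}}{1+\prod_l\xi_{kl}}.$$
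Her posterior weights on $\kappa+d$ and $\kappa-d$, relative to the true $\kappa$, are therefore $L_{\kappa+1}\cdots L_{\kappa+d}$ and $L_\kappa\cdots L_{\kappa-d+1}$.

Since $L_k$ is a likelihood ratio that is not identically one, $E\sqrt{L_k}<1$. Hence, for an infinite i.i.d. sequence, $R=\sum_{d\ge1}L_1\cdots L_d$ is almost surely finite. Let $R_J$ be its $J$th partial sum. Given agent 1's history, the total weights above and below $\kappa$ are distributed as $R_{K-\kappa}$ and $R'_\kappa$, where $R'$ is an independent copy of the series.

Fix $\eta\le1/16$. Because $\Pr(L_1=1)\to1$ as $M\to\infty$, we can choose $M$ and then $J$ so that
$$\Pr(R<1/\eta)\le\eta,\qquad\Pr(R-R_J>1)\le\eta.$$
Take $K\ge2J$, put $k^*=K-2J+1$, and let $F_k$ be her posterior on $\{\kappa\ge k\}$ when told the message. There are two cases.

- Suppose $\kappa\le K-J$. With probability at least $1/2-2\eta$ we have $R\ge R'$, $R\ge1/\eta$ and $R_J\ge R-1$. Then $F_{\kappa+1}\ge(R-1)/(R+R')\ge1/2-\eta$.
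- Suppose $\kappa>K-J$. The weight below $k^*$ is at most $R'-R'_J$. So $F_{k^*}\ge1/2$ with probability at least $1-\eta$.

Write $\kappa^+=\kappa+1$ in the first case and $\kappa^+=k^*$ in the second.

Now return to her actual information. Let $r=1/2-3\eta$, and let $V_k$ be the event that her $P^\theta$-posterior on $\{\kappa\ge k\}$ is at least $r$. As $T\to\infty$, this posterior differs from $F_k$ by an amount that vanishes in mean, because she decodes correctly with probability approaching one.

Call a history of agent 1 *exceptional* if it assigns probability less than $r$ to $V_{\kappa^+}$. By the two cases above and Markov's inequality, the probability of nonvoid exceptional histories vanishes as $T\to\infty$. The probability of a void block vanishes as $N\to\infty$. Choosing $N$ and then $T$, we can make the total probability $\delta$ of exceptional histories as small as we wish.

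*Step 3: The environment.* Agent 1 plays blocks $n=1,2,\dots$, independently given the parameter. In block $n$, take $\eta=2^{-n-3}$ and choose $M$ and $J$ as above. Then choose $K$, $N$ and $T$ so that
$$p\equiv P^\theta(\kappa\ge k^*)=\frac{2J}{K+1}\le2^{-n-4},\qquad\delta\le\min\{p/4,\ \eta(2+\eta^{-2})^{-K}\}.$$
Under $\theta'$ he behaves in the same way, except that in each block, with probability $1/2$, he draws $\kappa$ uniformly from $\{k^*,\dots,K\}$.

We have
$$P^\theta(V_{k^*})\le\frac pr\le4p,\qquad P^{\theta'}(V_{k^*})\ge\frac{r(p/2-\delta)}{2p}\ge\frac1{32}.$$
By the Borel–Cantelli lemmas, $V_{k^*}$ occurs in finitely many blocks under $\theta$ and in infinitely many under $\theta'$. So agent 2 learns each value.

Any complete or partial block multiplies her odds on $\theta'$ by
$$\frac12+\frac{P^\theta(\kappa\ge k^*\mid\text{her observations})}{2p}.$$
Consider a date $t$ between the end of block $n$ and the end of block $n+1$. If $V_{k^*}$ occurred in block $n$, her odds on $\theta'$ are at least $2^{-n}r/(2p)\ge2$. For $q>1/2$, this gives $V_{k^*}\cap G_2=\emptyset$.

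*Step 4: Contagion.* Fix $q>1/2$, and take $n$ large enough that $r-\varepsilon\ge\eta$. Under $P^\theta$, other blocks do not affect beliefs about block $n$. Let $g_k=P^\theta(G_1\cap\{\kappa\ge k\})$, where $\kappa$ refers to block $n$.

Lemma 3 with $U=\{\kappa>K-J\}$ and $V=V_{k^*}$ gives $g_{K-J+1}\le\delta$. For $k\le K-J$, two applications give
$$g_k-g_{k+1}\le\eta^{-1}P^\theta(V_{k+1}\cap G_2)+\delta\le\eta^{-2}g_{k+1}+\delta.$$
Hence $P^\theta(C_t^q(\theta))\le g_0\le\delta(2+\eta^{-2})^K\le2^{-n-3}$. ∎

### 4.3 When Neither Agent Can Signal

**Proposition 4** *Suppose neither agent can signal and $\pi$ is not passive. There is an environment with two equally likely parameter values and $\pi^\theta=\pi$ in which both agents learn each value, but $P^\theta(C_t^q(\theta))\to0$ for some $q<1$.*

Here one agent follows the other's evidence perfectly, apart from increasingly rare lapses of attention.

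**Proof.** *Step 1: A choice of attention.* We claim that, after possibly exchanging names, there are a mixed action $\alpha$ of agent 2, a set $E$ of her observations, and actions $a,a'$ of agent 1 with two properties. Under $(a,\alpha)$, his signal reveals whether $z_2\in E$. Under $(a',\alpha)$, some signal $y^*$ of his is compatible both with an observation in $E$ and with an observation $z^0\notin E$.

Suppose not. Fix a nonempty set $S\subset A_2$. For each $a_1$, the components of $\bigcup_{a_2\in S}\Gamma_{(a_1,a_2)}$ partition agent 2's possible observations with actions in $S$. The set being partitioned does not depend on $a_1$, since he cannot signal. The partition does not depend on $a_1$ either, since otherwise one of the cells would serve as $E$, with $\alpha$ uniform on $S$.

Taking $S=A_2$ shows that vertices of $\bigcup_{a_2}\Gamma_{(a_1,a_2)}$ that are connected in $\Gamma$ are connected within that union. Now exchange the agents and take $S=\{a_1\}$. This shows that vertices of $\Gamma_{(a_1,a_2)}$ that are connected within the union are connected in $\Gamma_{(a_1,a_2)}$. So $\pi$ is passive, a contradiction.

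*Step 2: The environment.* Agent 2 always plays $\alpha$. Agent 1 is informed. Independently across periods, he plays $a'$ in period $s$ with probability $1/(s+2)$, and otherwise plays $a$.

Under $\theta$, her observations are i.i.d. and independent of his actions. Let $p\in(0,1)$ be the probability of $E$ and $p_0>0$ that of $z^0$. Since $E$ is determined by his signal under $a$, and she cannot signal, $E$ has probability $p$ at every action in the support of $\alpha$.

Fix $0<\eta<\min\{1/4,\,p/2,\,1-p\}$. At actions in the support of $\alpha$, define $\pi^{\theta'}$ by multiplying $\pi$ by $(p+\eta)/p$ on $E$ and by $(1-p-\eta)/(1-p)$ off $E$. Leave $\pi$ unchanged at other actions. Agent 2 learns each value from the frequency of $E$. If that frequency is at least $p+\eta$, her posterior on $\theta$ is below $1/2$.

*Step 3: Contagion.* At a large date $t$, consider the window of periods $\eta t\le s<t$. Let $V_w$ be the event that $E$ occurs at least $w$ times in the window. Let $U_w$ be the event that $a'$ is played exactly once in the window, that it produces $y^*$, and that $E$ occurs in at least $w-1$ of the window's other periods. Then $U_w$ is a 1-event. Below, $c_0,c_1,c_2$ are positive constants that do not depend on $\eta$, $w$ or $t$.

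On $U_w$ we have $P^\theta(V_w\mid h_{1t})\ge c_1$, because $y^*$ is compatible with $E$.

Outside an event of probability at most $e^{-c_0t}$, agent 2 observes $z^0$ at least $p_0t/2$ times in the window. For each such period, the probability that it is the only one in the window with action $a'$ is at least
$$\frac1{t+1}\prod_{\eta t\le s<t}\frac{s+1}{s+2}\ge\frac\eta{t+1}.$$
That period then produces $y^*$ with a fixed positive probability. So on $V_{w-1}$, outside the exceptional event, $P^\theta(U_w\mid h_{2t})\ge c_2\eta$.

Set $r=\eta\min\{c_1,c_2,1\}$, $\varepsilon=r/2$ and $q=1-\varepsilon$. With $g_w=P^\theta(V_w\cap G_2)$, Lemma 3 gives
$$g_{w-1}\le\varepsilon^{-2}g_w+e^{-c_0t}.$$
Also, $g_w=0$ for $w\ge(p+\eta)t$. At $w=\lfloor(p-2\eta)t\rfloor$ we have taken at most $4\eta t$ steps, so
$$g_w\le4\eta t\,\varepsilon^{-8\eta t}e^{-c_0t}.$$
Choose $\eta$ so small that $8\eta\log(1/\varepsilon)<c_0$. Then $g_w\to0$, while $P^\theta(V_w)\to1$ by the law of large numbers. Hence $P^\theta(G_2)\to0$. ∎

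This completes the proof of Proposition 1.

### 4.4 Many Agents

The model and the definition of safety extend directly to $n$ agents. For the two standard classes of monitoring, so does the characterization.

**Corollary 1** *Let there be $n\ge2$ agents.*

1. *A structure under which every signal profile has positive probability at every action profile is safe if and only if each agent's signal distribution depends only on her own action.*
2. *A structure in which everyone observes the same signal $y$, with probabilities $\rho(y\mid a)>0$, is safe if and only if $\rho(y\mid a)=\prod_i\phi_i(y,a_i)$ for some functions $\phi_i$.*

**Proof.** Under either condition, Lemma 2 holds for each pair of agents. In the second case histories are independent given the public signals. In the first, run the chain-rule argument conditional on the joint past of all $n$ agents, and apply (1) to the pair's marginal. The proof of Proposition 2 then applies with
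$$U_i^{k+1}=U_i^0\cup\bigcup_{j\ne i}\{P^\theta(U_j^k\mid h_{it})>\varepsilon/n\}.$$

If the condition fails, we can fix the actions of all but two agents so that the remaining structure permits signaling and is not separable. In the first case, this is because a separable structure with full support does not permit signaling. In the second, some $\log\rho(y\mid\cdot)$ is not additive across agents, and so has a nonzero cross difference for some pair. Inform the other agents and apply Proposition 3. Common belief among all agents implies common belief within the pair. ∎

## 5 A Counterexample in Equilibrium

### 5.1 A Reputation Game

Agent 1 is a firm that knows whether it is normal ($\theta$) or committed ($\theta'$). Agent 2 is a customer with no initial information. The committed firm always chooses high effort $H$. The normal firm and the customer have the following payoffs, with $0<\psi<1$, and discount at $\delta\in(0,1)$.

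| | Buy ($a_2=1$) | Refuse ($a_2=0$) |
|---|---|---|
| $H$ | $1-\psi,\ 1$ | $-\psi,\ 0$ |
| $L$ | $1,\ -1$ | $0,\ 0$ |

Payoffs are not observed. The customer's signal has distribution $f_H$ or $f_L$, according to the firm's action. The firm's signal has distribution $g_1$ or $g_0$, according to the customer's action. The signals are independent given the actions. Each distribution has full support on the relevant finite signal set, with $f_H\ne f_L$ and $g_1\ne g_0$. Let $d$ be the total variation distance between $f_H$ and $f_L$.

**Assumption 1** *We have $\delta d<(1-\delta)\psi$. The prior lies outside the countable set for which some finite sequence of signals, evaluated with likelihoods $f_H$ and $f_L$, makes the two types equally likely.*

Against any customer strategy, couple play under an arbitrary strategy of the normal firm with play under perpetual $L$. The customer's signals first differ in period $s$ with probability at most $d\Pr(a_{1s}=H)$, and such a difference is worth at most $\delta^{s+1}/(1-\delta)$. Effort in period $s$ costs $\delta^s\psi\Pr(a_{1s}=H)$. So in every Nash equilibrium the normal firm always plays $L$.

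The customer's deviations cannot change this, because the firm's signals have full support. She therefore buys exactly when the committed type is more likely. The equilibrium outcome is unique, and she learns the firm's type.

Define
$$\chi=-\log\min_{0\le v\le1}\sum_yf_H(y)^vf_L(y)^{1-v},\qquad\Delta=D(g_1\|g_0).$$
The Chernoff information $\chi$ is the rate at which her mistakes become unlikely. The number $\Delta$ is the rate at which the firm accumulates evidence of a continuing mistake.

**Proposition 5** *Let Assumption 1 hold. If $\Delta<\chi$, the normal type is commonly learned in equilibrium. If $\Delta>\chi$, it is not, and indeed*
$$\lim_{q\uparrow1}\ \sup_tP^\theta(C_t^q(\theta))=0.$$

Since $\chi\le-\log(1-d)$, failure occurs for any $\delta$, $\psi$, $g_0$ and $g_1$ once the customer's signal is noisy enough.

For an example, take symmetric binary signals, with the customer's correct with probability $3/4$, and let Assumption 1 hold. The normal type is commonly learned if the firm's signal has accuracy $0.63$, but not at any accuracy in $[0.64,1)$. At accuracy one it is commonly learned again, by Proposition 2, because monitoring restricted to the action $L$ is then separable.

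The proposition does not settle the boundary $\Delta=\chi$. Nor does it cover parameters at which the normal firm works to build a reputation.

### 5.2 Preliminary Results: Dating the Last Mistake

If $\Delta>\chi$, a long spell of mistaken purchases convinces the firm that the spell occurred, but leaves it unsure when the spell ended. We need this to hold with constants that do not depend on the spell's length.

Let $S_s$ be the customer's log odds on $\theta'$ at the start of period $s$, and let $x_s=\mathbf 1\{S_s>0\}$ be her action. Under $P^\theta$, $S$ is a random walk with negative drift, so she buys finitely often. Let $b$ bound both its steps and $|S_0|$.

Let $v\in(0,1)$ attain the minimum defining $\chi$. Let $Q$ make her signals i.i.d. with distribution $e^\chi f_H^vf_L^{1-v}$. Under $Q$ the walk has mean zero, and on the first $s$ signals
$$\frac{dP^\theta}{dQ}=e^{-\chi s-v(S_s-S_0)}.\tag{2}$$
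From now on, $c$ and $K$ denote positive constants that do not depend on dates and may change from line to line.

We first collect three standard facts about centered walks.

**Lemma 4** *Under $Q$, let $\Sigma_n=S_n-S_0$, and let $T$ be the first $n$ with $x_n\ne x_0$.*

1. *Uniformly over starting points in $[-b,b]$, $Q(T=n)\le Kn^{-3/2}$.*
2. *For starting points in $[-b,0]$, $T$ is bounded below by a single random variable with infinite mean.*
3. *For some $B$ and all $n\ge0$, $Q(\min_{k\le n}\Sigma_k\ge0,\ \Sigma_n\le B)\ge c(n+1)^{-3/2}$.*

**Proof.** Stop $\Sigma$ when it leaves $[-b,\sqrt n]$. By optional stopping, it exits at the top with probability $O(n^{-1/2})$, and its expected exit time is $O(\sqrt n)$. So it stays at or above $-b$ for $n$ steps with probability $O(n^{-1/2})$. The same holds for $-\Sigma$.

The event $T=n$ imposes such a constraint on the first third of the steps, and another on the last third read backward. It also confines the sum of the middle third to an interval of length $b$ determined by the other steps. By the Berry–Esseen theorem, that has conditional probability $O(n^{-1/2})$. This proves part 1.

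For part 2, use the first time $\Sigma$ is positive, which has infinite mean by Wald's identity.

For part 3, Berry–Esseen gives $Q(0\le\Sigma_n\le B)\ge cn^{-1/2}$ for all $n\ge1$ if $B$ is large. Any sequence with nonnegative sum has a cyclic rotation with nonnegative partial sums. Imposing this constraint therefore reduces the probability by at most a factor $n$. ∎

The next two lemmas use the fractional-moment method from the theory of disordered polymers (Toninelli (2008); Bodineau, Giacomin, Lacoin and Toninelli (2008)). For $\gamma\in(4/5,1)$, let
$$\rho=\sum_yg_0(y)^\gamma g_1(y)^{1-\gamma}<1.$$
Put $\Phi(0)=1$, and for $u\ge1$ put
$$\Phi(u)=\sum_xQ(x_0,\dots,x_u)^\gamma\,\rho^{\,n(x)}.$$
The sum is over strings with $x_{u-1}=1$ and $x_u=0$, and $n(x)$ counts the zeros before period $u$.

**Lemma 5** *For every $\gamma$ sufficiently close to one, $\Phi(u)\le K(u+1)^{-3\gamma/2}$.*

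**Proof.** Write $\beta=3\gamma/2>1$. Allow $S_0$ to have any distribution $\mu$ supported on $(0,b]$ or on $[-b,0]$. Describe $x$ by the lengths of its successive runs of ones and zeros. Conditional on the lengths of the completed runs, the walk restarts from another such distribution.

Give a run of length $n$ the weight $p_n^\gamma$ if it consists of ones, and $p_n^\gamma\rho^n$ if it consists of zeros. Here $p_n$ is its $Q$-probability given the earlier lengths. Give a list of runs the product of these weights. Let $\Phi_\mu(u)$ be the total weight of lists whose lengths sum to $u$, with $\Phi_\mu(0)=1$. Let $\Phi^*=\sup_\mu\Phi_\mu$, so that $\Phi\le\Phi^*$.

We have $p^\gamma-p\le(1-\gamma)p^\gamma\log(1/p)\le K(1-\gamma)p^{3/4}$. By part 1 of Lemma 4, there is therefore a constant $K_1$, independent of $\gamma$ and $\mu$, such that the weights of one run sum to at most
$$1+K_1(1-\gamma)\quad\text{for ones},\qquad E_Q\rho^T+K_1(1-\gamma)\quad\text{for zeros}.$$
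As $\gamma\to1$, we have $1-\rho\sim(1-\gamma)D(g_0\|g_1)$. By part 2 of Lemma 4, $(1-E_Q\rho^T)/(1-\rho)\to\infty$ uniformly in $\mu$. So for $\gamma$ near one, the second bound is below $1-2K_1(1-\gamma)$, and the product of the two bounds is less than one. Fix such a $\gamma$.

Summing from the last run backward, lists of $k$ runs have total weight at most $K\alpha^k$ for some $\alpha<1$. If their lengths sum to at least $m\ge1$, some run has length at least $m/k$. A run of length $n$ has weight at most $Kn^{-\beta}$. Hence, uniformly in $\mu$,
$$\sum_{u\ge m}\Phi_\mu(u)\le K\sum_kk\alpha^k(m/k)^{1-\beta}\le Km^{1-\beta}.\tag{3}$$

Split a list with sum $u$ at the run that starts at a time $a\le u/2$ and ends at a time $u-l>u/2$. This gives
$$\Phi_\mu(u)\le K\sum_{a\le u/2}\ \sum_{l<u/2}\Phi_\mu(a)\,(u-l-a)^{-\beta}\,\Phi^*(l).$$
If $l\le u/4$, the middle run has length at least $u/4$. If $l>u/4$, either $a$ or the middle run exceeds $u/4$. Using (3) in both cases,
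$$\Phi^*(u)\le Ku^{-\beta}\sum_{l\le u/4}\Phi^*(l)+Ku^{1-\beta}\max_{u/4<l<u/2}\Phi^*(l).\tag{4}$$

By (3), $\Phi^*$ is bounded. If $\Phi^*(u)=O(u^{-p})$ with $0\le p<1$, then (4) improves the exponent to $p+\beta-1$. After finitely many repetitions, lowering $p$ slightly if it equals one, we reach an exponent above one. Then $\Phi^*$ is summable, and (4) gives $\Phi^*(u)=O(u^{-\beta})$. ∎

Fix a date $t$. Let $y$ denote the firm's first $t$ signals, and let $g(y\mid x)=\prod_{k<t}g_{x_k}(y_k)$. For $0\le s\le t$, let $\nu_s$ be the distribution of $y$ when the customer buys in exactly the first $s$ periods. Define
$$Z_s(y)=\frac{P^\theta(y)}{\nu_s(y)},\qquad w_s=e^{-\chi s}(s+1)^{-3/2}.$$

**Lemma 6** *If $\Delta>\chi$, there is $K_0$ such that $\nu_s(Z_s\le K_0w_s)\ge1/2$ for all $0\le s\le t$.*

**Proof.** Choose $\gamma$ as in Lemma 5, close enough to one that $\rho>e^{-\gamma\chi}$. Write $Z_s=\sum_{u\ge0}Z_{s,u}$. Here $Z_{s,u}$ sums $P^\theta(x)g(y\mid x)/\nu_s(y)$ over the infinite action sequences $x$ whose last purchase is in period $u-1$, and $u=0$ means no purchase. For such a sequence $|S_u|\le b$, so (2) gives
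$$P^\theta(x)\le Ke^{-\chi u}Q(x_0,\dots,x_u).$$
We take expectations under $\nu_s$ and use the inequality $(\sum a_k)^\gamma\le\sum a_k^\gamma$.

Suppose $u>s$. In $E[(g(y\mid x)/\nu_s(y))^\gamma]$, each zero of $x$ before period $s$ contributes a factor $\rho$, and every other period contributes at most one. There are at least $n(x)-(u-s)$ such zeros. Thus
$$EZ_{s,u}^\gamma\le Ke^{-\gamma\chi u}\rho^{-(u-s)}\Phi(u)\le Kw_s^\gamma\,(e^{-\gamma\chi}/\rho)^{u-s}.$$
These terms sum to at most $Kw_s^\gamma$.

Suppose $u\le s$. Then
$$Z_{s,u}=Z'_u\prod_{k=u}^{s-1}\frac{g_0(y_k)}{g_1(y_k)},$$
where $Z'_u$ is the same sum with likelihood ratios taken only over periods before $u$. The same calculation gives $E(Z'_u)^\gamma\le Ke^{-\gamma\chi u}\Phi(u)\le Kw_u^\gamma$.

Fix $\Delta'\in(\chi,\Delta)$, and apply the strong law of large numbers backward from period $s$. There is an event $A$ with $\nu_s(A)\ge3/4$ on which the displayed product is at most $Ke^{-\Delta'(s-u)}$ for every $u\le s$. Since $w_u/w_s\le e^{\chi(s-u)}(s-u+1)^{3/2}$,
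$$E[Z_s^\gamma\mathbf 1_A]\le Kw_s^\gamma+K\sum_{u\le s}e^{-\gamma\Delta'(s-u)}w_u^\gamma\le Kw_s^\gamma.$$
Markov's inequality completes the proof. ∎

### 5.3 The Threshold

**Proof of Proposition 5.** *Suppose $\Delta>\chi$.* For a fixed large integer $N$ and $0\le s\le t$, define the 2-event
$$V_s=\{x_k=1\text{ for }N\le k<s,\ \text{ and }x_k=0\text{ for }s+N\le k<t\}.$$

We first show that $P^\theta(V_s)\ge cw_s$. Choose $N_0$ so that $N_0$ of the signals most favorable to $\theta'$ make $S_{N_0}>0$. If $s\ge N_0$, begin with those signals, and then let the walk stay at or above $S_{N_0}$ until $s$ and end at most $B$ above it. By part 3 of Lemma 4 and (2), this has probability at least $cw_s$. If $s<N_0$, impose nothing so far.

In either case $S_s$ is below a fixed bound. Choose $N\ge N_0$ so that $N$ of the least favorable signals then make $S_{s+N}<0$. The walk stays negative thereafter with probability bounded away from zero, because its drift is negative. This proves the bound.

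Let $U_s=\{Z_s\le K_0w_s\}$, a 1-event. Let $\omega>0$ be the smallest of the ratios $g_0(y)/g_1(y)$ and $g_1(y)/g_0(y)$. On $V_s$, the customer's actions differ in at most $2N$ periods from those defining $\nu_s$. Hence on $U_s$,
$$P^\theta(V_s\mid h_{1t})\ge\frac{\omega^{2N}P^\theta(V_s)}{Z_s}\ge\frac{c\,\omega^{2N}}{K_0}.$$
On $V_{s-1}$, Lemma 6 gives
$$P^\theta(U_s\mid h_{2t})\ge\omega^{2N+1}\nu_s(U_s)\ge\frac{\omega^{2N+1}}2.$$

Take $q$ close enough to one that $\varepsilon=1-q$ is below both bounds and $q>1/(1+e^{-b})$. If $t>N$, the event $V_t$ implies $S_t>-b$, so $V_t\cap G_2=\emptyset$. Lemma 3 now shows in turn that
$$U_t\cap G_1,\quad V_{t-1}\cap G_2,\quad U_{t-1}\cap G_1,\quad\dots,\quad U_0\cap G_1$$
have $P^\theta$-probability zero.

A customer who has bought at most $m$ times assigns $P^\theta$-probability at least $\omega^m/2$ to $U_0$. If also $\varepsilon<\omega^m/2$, one more application of Lemma 3 gives
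$$P^\theta(C_t^q(\theta))\le P^\theta\Big(\sum_{k\ge0}x_k>m\Big)\qquad\text{for all }t>N.$$
The right side vanishes as $m\to\infty$. For $t\le N$, her posterior is bounded away from one, so $C_t^q(\theta)$ is empty for $q$ near one. This proves the second assertion.

*Suppose $\Delta<\chi$.* Fix $q<1$, and let $W_t=\{P(\theta\mid h_{2t})<\sqrt q\}$. By (2), $P^\theta(W_t)\le Ke^{-\chi t}$. For some $m$, she buys at most $m$ times with probability at least $1/2$, so $P^\theta(y)\ge c\,\nu_0(y)$. Thus, for any action sequence $x$,
$$P^\theta(W_t\mid y)\le K\left[\sum_{x'}P^\theta(W_t,x')\frac{g(y\mid x')}{g(y\mid x)}\right]\frac{g(y\mid x)}{\nu_0(y)}.$$

Let $y$ have distribution $g(\cdot\mid x)$. The bracketed term has mean $P^\theta(W_t)\le Ke^{-\chi t}$. The logarithm of the last factor is a sum of at most $t$ independent bounded terms, with total mean at most $\Delta t$. By the inequalities of Markov and Chebyshev, $P^\theta(W_t\mid y)\to0$ in probability, uniformly in $x$.

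For large $t$, therefore, every customer history assigns $P^\theta$-probability at least $\sqrt q$ to the 1-event $\{P^\theta(W_t\mid y)\le1-q\}$. The event
$$\{\theta\}\cap W_t^c\cap\{P^\theta(W_t\mid y)\le1-q\}$$
is then $q$-evident and contained in $B_t^q(\theta)$, and its $P^\theta$-probability tends to one. ∎
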